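# Sharp Bounds on the False Coverage Rate of Calibration-Only Selection of Informative Prediction Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solomon, Roquain, Rosset and Heller (2026) proposed two procedures for selecting informative conformal prediction sets. For iid data and nested sets, their batch procedure controls the false coverage rate (FCR) at level $\alpha$ in finite samples. Their online procedure, which fixes its threshold from the calibration sample alone, has this guarantee only for a single test point. We show that the guarantee does not extend to larger test samples, and we determine how large the failure can be under the same assumptions. As $\alpha\to0$, the worst-case FCR is $\alpha+(\kappa+o(1))\alpha^{3/2}$, where $\kappa=\max_{c>0}c(1-\Phi(c))\approx0.17$. For fixed $\alpha$, a fixed classifier with mean probability error $\eta$, and a positive fraction of examples that are selected at every threshold, the excess FCR with $n$ calibration examples is $O(\eta/\sqrt n+1/n)$. A three-class example attains the order $\eta/\sqrt n$ whenever $\eta\gg\sqrt{\log n/n}$. Exact control holds under a monotonicity condition, or if the selection probability is estimated from a separate unlabeled sample.

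## 1 Introduction

A conformal prediction set is often reported only when it is informative, for instance when it is small or when it excludes a null class. Marginal coverage then says little about the reported sets. A more relevant target is the false coverage rate (FCR, Benjamini and Yekutieli, 2005), the expected fraction of reported sets that miss their outcome.

For example, a clinic may issue a short list of diagnoses when it can rule out that the patient is healthy, and order further tests otherwise. Patients arrive one at a time, so the rule must be fixed before they are seen. The clinic would like the FCR over its next $m$ patients to be at most $\alpha$, whatever the value of $m$.

We work in the split conformal setting for classification. The pairs $(X_i,Y_i)$, $i\in[n+m]$, are iid. The first $n$ form the calibration sample, and the labels of the remaining $m$ are to be predicted. The classifier is trained on independent data and is treated as fixed throughout.

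Gazin et al. (2025) introduced FCR control for informative prediction sets. Solomon et al. (2026), henceforth SRRH, derived the optimal oracle policy, which is indexed by a multiplier $\mu$, and gave two ways of calibrating $\mu$. Their procedure `OGInfoSP` estimates the fraction of selected examples from the test covariates, and it controls the FCR when the sets are nested in $\mu$ (their Theorem 4.1). Their procedure `OGInfoSP-Cal` estimates this fraction from the calibration sample, so it can be used online. For it they prove two weaker statements. The FCR is at most $\alpha$ when $m=1$ (their Proposition 4.4). Under margin and regularity conditions, it is at most $\alpha+O(\sqrt{\log n/n}+\eta_t^{1/4})$ for every $m$, where $\eta_t$ bounds the mean error of the estimated class probabilities (their Theorem H.1).

The two procedures are nearly indistinguishable in the experiments of SRRH, so one may hope that `OGInfoSP-Cal` also has exact FCR control. We show that it does not, and we find how far its guarantees can be improved.

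Other work on selective conformal inference includes Jin and Candès (2023), Bao et al. (2024) and Li et al. (2026). Calibration-only thresholds for point predictions were studied by Wang et al. (2025) and Angelopoulos (2026). They target a ratio of expectations, whereas the FCR is the expectation of a ratio. Xu et al. (2025) give a high-probability guarantee for a two-stage calibration-only rule. The closest lower bound is that of Aldirawi et al. (2026): for general non-monotone losses on a grid of size $M$, conformal risk control can have excess risk of order $\sqrt{\log M/n}$. In our setting the error and selection indicators are both monotone. The inflation arises because one calibration example can be counted first as an error and later, after its set has grown, as a correct selection.

The paper is organized as follows. All results assume iid data and nested sets.

- In §2 we recall the procedure and give an exact expression for its FCR.
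- In §3 we construct three-class examples with FCR above $\alpha$. They exist at every level and for arbitrarily accurate, though not exact, classifiers. No constant added to the error count removes the failure (Theorem 3.1).
- In §4 we prove matching upper bounds. The worst-case FCR is $\alpha+(\kappa+o(1))\alpha^{3/2}$ as $\alpha\to0$ (Theorem 4.2). If a positive fraction of examples is selected at every threshold, the excess is $O(\eta/\sqrt n+1/n)$ for a classifier with mean error $\eta$ (Theorem 4.3).
- In §5 we give a condition, and a modified threshold, under which control is exact.
- In §6 we discuss what remains open.

## 2 The calibration-only procedure

### 2.1 Problem formulation

Let $\mathcal I$ be a collection of informative subsets of $[K]$, let $w$ be a positive weight function on $\mathcal I$, and let $\hat{\mathbb P}$ denote the estimated conditional probabilities. For $C\in\mathcal I$ and $\mu\ge0$, SRRH define the line
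$$\hat\ell_{x,C}(\mu)=(w(C)+\mu)\,\hat{\mathbb P}(Y\in C\mid X=x)-\mu(1-\alpha).$$
The candidate set $\hat C^\mu(x)$ maximizes $\hat\ell_{x,C}(\mu)$ over $C\in\mathcal I$. Ties go to the smaller weight, and then follow a fixed order. The example is selected, written $\hat D^\mu(x)=1$, if the maximum is positive. We impose their Assumption 3.1 throughout.

**Assumption 2.1.** For every $x$, the sets $\hat C^\mu(x)$ are non-decreasing in $\mu$ with respect to inclusion.

Under this assumption there are statistics $0\le\lambda(X,Y)\le\Lambda(X)\le\infty$ such that, for all $\mu\ge0$,
$$\{\hat D^\mu(X)=1\}=\{\Lambda>\mu\},\qquad \{\hat D^\mu(X)=1,\ Y\notin\hat C^\mu(X)\}=\{\lambda>\mu\}$$
(SRRH, §3.2). We say that an example is an *error* at $\mu$ if $\mu<\lambda$, is *covered* if $\lambda\le\mu<\Lambda$, and is *dropped* if $\mu\ge\Lambda$. Write
$$v(\mu)=\mathbb P(\lambda>\mu),\qquad r(\mu)=\mathbb P(\Lambda>\mu),\qquad q(\mu)=v(\mu)/r(\mu).$$
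A ratio with zero denominator is taken to be zero, and $\min\emptyset=\infty$.

An example is never dropped exactly when one of its lines has a non-negative slope. The fraction of such examples is
$$s=\mathbb P(\Lambda=\infty)=\mathbb P\Big(\max_{C\in\mathcal I}\hat{\mathbb P}(Y\in C\mid X)\ge1-\alpha\Big).$$

Let $V_n(\mu)=\sum_{i\le n}\mathbb I\{\lambda_i>\mu\}$ and $R_n(\mu)=\sum_{i\le n}\mathbb I\{\Lambda_i>\mu\}$. The threshold of `OGInfoSP-Cal` is
$$\hat\mu=\min\{\mu\ge0:\ 1+V_n(\mu)\le\alpha\,(1+R_n(\mu))\}.\tag{2.1}$$
The procedure reports $\hat C^{\hat\mu}(X_{n+i})$ whenever $\Lambda_{n+i}>\hat\mu$. Its FCR is therefore
$$\mathrm{FCR}_{n,m}=\mathbb E\left[\frac{\sum_{i\in[m]}\mathbb I\{\lambda_{n+i}>\hat\mu\}}{1\vee\sum_{i\in[m]}\mathbb I\{\Lambda_{n+i}>\hat\mu\}}\right].$$

### 2.2 An exact expression for the FCR

Let $N=n+1$. Let $V(\mu)$ and $R(\mu)$ be the numbers of errors and of selections among the first $N$ examples, and set
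$$\tau=\min\{\mu\ge0:\ V(\mu)\le\alpha R(\mu)\},\qquad F_n=\mathbb E[q(\hat\mu)].$$
The next lemma combines Proposition 2.1 of SRRH with the leave-one-out argument that is standard in conformal selection (e.g., Jin and Candès, 2023).

**Lemma 2.1.** We have $\mathrm{FCR}_{n,m}=\mathbb E[q(\hat\mu)\{1-(1-r(\hat\mu))^m\}]$, which increases to $F_n$ as $m\to\infty$. Moreover,
$$F_n=\mathbb E\left[\frac{V(\tau)}{N\,r(\tau)}\right].\tag{2.2}$$

**Proof.** Given the calibration sample and the indices of the selected test examples, each selected example is an error with probability $q(\hat\mu)$. This gives the first claim.

For $\mu<\lambda_N$ we have $V(\mu)=1+V_n(\mu)$ and $R(\mu)=1+R_n(\mu)$. Hence the events $\{\lambda_N>\hat\mu\}$ and $\{\lambda_N>\tau\}$ coincide, and on them $\hat\mu=\tau$. It follows that
$$F_n=\mathbb E\left[\frac{\mathbb I\{\lambda_N>\hat\mu\}}{r(\hat\mu)}\right]=\mathbb E\left[\frac{\mathbb I\{\lambda_N>\tau\}}{r(\tau)}\right].$$
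Since $\tau$ is symmetric in the $N$ examples, averaging over them gives (2.2). $\square$

The same proof applies if both minima are restricted to a finite grid. It also applies if the two criteria are replaced by $1+V_n\le h(1+R_n)$ and $V\le h(R)$, for any real function $h$.

## 3 Examples with FCR above the nominal level

### 3.1 A construction from the upper envelope

Take $K=3$ and exclude the third class, so that $\mathcal I=\{\{1\},\{2\},\{1,2\}\}$. Let $w(C)=1/|C|$. Given functions $0<b(x)<z(x)\le\infty$, put
$$\theta(x)=(1-\alpha)\frac{z(x)}{z(x)+1/2},$$
with $\theta(x)=1-\alpha$ if $z(x)=\infty$. Let the estimated class probabilities be
$$\Big(\theta\,\frac{b+1/2}{b+1},\ \ \frac{\theta}{2(b+1)},\ \ 1-\theta\Big).\tag{3.1}$$

The line of $\{2\}$ lies below that of $\{1\}$, and
$$\hat\ell_{x,\{1,2\}}(\mu)-\hat\ell_{x,\{1\}}(\mu)=\frac{\theta\,(\mu-b)}{2(b+1)}.$$
The line of $\{1,2\}$ is positive exactly for $\mu<z(x)$. So $\hat C^\mu(x)$ equals $\{1\}$ for $\mu<b(x)$ and $\{1,2\}$ for $\mu\ge b(x)$, and Assumption 2.1 holds. We have $\Lambda=z(X)$, and $\lambda$ equals $0$, $b(X)$ or $z(X)$ according as $Y$ equals $1$, $2$ or $3$.

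The *two-stage example* has parameters $s\in(0,1)$ and $\epsilon\in(0,1]$. Let $X$ be uniform on $(0,1)$, let $z_0=1/\epsilon$, and set
$$b(x)=z_0+s-x,\qquad z(x)=\begin{cases}\infty,&x\le s,\\ z_0,&x>s.\end{cases}$$
Let $Y$ be independent of $X$, with class probabilities
$$\big((1-\epsilon)(1-\alpha),\ \epsilon,\ (1-\epsilon)\alpha\big).$$

Call an example *late* if $X\le s$. Before $z_0$, all examples are selected and the late sets have not yet grown. From $z_0$ on, only the late examples are selected. The true and estimated probability vectors are both within $\epsilon$ of $(1-\alpha,0,\alpha)$ in each coordinate. Hence the classifier has error at most $2\epsilon$ at every $x$.

### 3.2 The size of the inflation

Suppose first that $\epsilon=1$, so that $Y=2$. The threshold reaches $z_0$ only if the sample contains many late examples. At that point the same count becomes the estimate of the selection probability, which is therefore biased upward.

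**Proposition 3.1.** Let $j=\lceil1/\alpha\rceil$ and $N=\lceil(j-1)/\alpha\rceil$. In the two-stage example with $\epsilon=1$,
$$F_n\ge\frac{j-1}{N}\,\mathbb P(B<j)+\frac1{Ns}\,\mathbb P(B\ge j),\qquad B\sim\mathrm{Bin}(N,s).\tag{3.2}$$
In particular, $F_n>\alpha$ whenever $1/\alpha$ is an integer and $Ns<1/\alpha$.

**Proof.** Let $B$ be the number of late examples among the first $N$, and note that $\lfloor\alpha N\rfloor=j-1$. On $[0,z_0)$ we have $R=N$ and $r=1$, while $V$ decreases from $N$ to $B$ in unit steps. If $B<j$, then $\tau<z_0$ and $V(\tau)=j-1$.

On $[z_0,\infty)$ we have $R=B$ and $r=s$, while $V$ decreases from $B$ to $0$ in unit steps. If $B\ge j$, then $\tau>z_0$ and $V(\tau)=\lfloor\alpha B\rfloor\ge1$. Now apply (2.2). For the last claim, $(j-1)/N=\alpha$ when $1/\alpha$ is an integer. $\square$

For instance, take $\alpha=0.1$, $n=89$ and $s=1/12$. Then $\mathbb P(B\ge10)\approx0.216$, and the FCR exceeds $0.107$ for every $m\ge100$.

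The next theorem shows that the failure does not require a poor classifier or a special value of $n$. Its proof is in §A.

**Theorem 3.1.** Fix $\alpha\in(0,1)$ and take the two-stage example with $s=\alpha$. If $n\to\infty$, $m\ge n$ and $n\epsilon^2/\log n\to\infty$, then
$$\mathrm{FCR}_{n,m}=\alpha+(1+o(1))\,\epsilon\sqrt{\frac{\alpha(1-\alpha)}{2\pi n}}.$$
For fixed $\epsilon$, the same holds if the criterion in (2.1) is replaced by $1+V_n\le h(1+R_n)$, for any real function $h$ with $h(j)=\alpha j+o(\sqrt j)$.

In particular, replacing $1+V_n$ by $c+V_n$ does not give FCR control for any constant $c$.

**Remark 3.1.** For $\alpha\le1/4$, Proposition 3.1 also holds when all sets of size one or two are informative. Keep $Y=2$ and take $z_0=10$. For late $x$ use $b(x)=11-x$ and $\theta(x)=1$, and for the other $x$ use $b(x)=(1-x)/5$. The third entry of (3.1) is then the smallest, so no set containing class 3 is chosen. The proof is unchanged.

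## 4 Finite-sample guarantees and their sharpness

All proofs for this section are in §B. We begin with explicit bounds that require nothing of the classifier beyond nestedness.

**Theorem 4.1.** Under Assumption 2.1, for all $n$ and $m$:

1. if $\alpha<1/2$, then $\displaystyle \mathrm{FCR}_{n,m}\le\frac{\alpha}{1-\alpha}\Big(1+\sqrt{\frac{\alpha}{1-2\alpha}}\Big)$;
2. if $s>0$, then $\displaystyle \mathrm{FCR}_{n,m}\le\alpha\Big(1+\sqrt{\frac{1-s}{(n+1)s}}\Big)$.

For $s=\alpha$, Theorem 3.1 with $\epsilon=1$ attains the excess in item 2 asymptotically, up to the factor $\sqrt{2\pi}$.

**Remark 4.1.** For $\alpha\ge1/2$ the FCR can be arbitrarily close to one. In (3.1) take $X$ uniform, $Y=2$, $b(x)=x$ and $z(x)=x+\gamma$, and let $n=1$. Then $\hat\mu=X_1$, and $q(\hat\mu)\ge(1-X_1)/(1-X_1+\gamma)\to1$ as $\gamma\to0$.

Let $F^*(\alpha)$ be the supremum of $\mathrm{FCR}_{n,m}$ over all $n$, $m$ and $P_{XY}$, and all $(K,\mathcal I,w,\hat{\mathbb P})$ satisfying Assumption 2.1. The results so far give $0.107<F^*(0.1)<0.151$. Our main theorem identifies the exact constant at small levels. Here $\Phi$ is the standard normal distribution function.

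**Theorem 4.2.** As $\alpha\to0$,
$$F^*(\alpha)=\alpha+(\kappa+o(1))\,\alpha^{3/2},\qquad \kappa=\max_{c>0}c\,(1-\Phi(c))\approx0.17.$$
The two-stage example attains this expansion.

Thus, for small $\alpha$, running the procedure at the nominal level $\alpha-c\alpha^{3/2}$ guarantees FCR at most $\alpha$ if $c>\kappa$, and does not if $c<\kappa$.

The constant arises because the error count is an integer. By (2.2), an excess of order $\alpha^{3/2}$ comes from stopping with a bounded number $k$ of errors at a point where $\alpha Nr$ is slightly below $k$. Suppose that the rule reaches such a point but does not stop, because $R$ is too small. Then it may well stop soon afterwards with $k-1$ errors, which lowers the FCR by an amount of order $\alpha$. A distribution with FCR above $\alpha$ can therefore offer essentially one such opportunity. The best single opportunity has $k=1$ and yields $\kappa$.

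We turn to accurate classifiers. Define
$$e(x)=\max_{C\in\mathcal I}\big|\hat{\mathbb P}(Y\in C\mid X=x)-\mathbb P(Y\in C\mid X=x)\big|,\qquad \eta=\mathbb E[e(X)].$$

**Theorem 4.3.** Suppose that Assumption 2.1 holds and that $s\ge s_0>0$. There is a constant $C_0$, depending only on $\alpha$ and $s_0$, such that for all $n$ and $m$,
$$\mathrm{FCR}_{n,m}\le\alpha+C_0\Big(\frac{\eta}{\sqrt n}+\frac1n\Big).$$

The estimation error and the calibration error thus enter as a product, whereas they are added in Theorem H.1 of SRRH. No margin or smoothness condition is needed. Their bound is averaged over the training sample. Since ours is linear in $\eta$, it averages to $O(\eta_t/\sqrt n+1/n)$ for fixed $K$, provided that $s\ge s_0$ for almost every training sample.

Theorem 3.1 with $\epsilon=\eta_n/2$ shows that the product term cannot be improved.

**Corollary 4.1.** Fix $\alpha\in(0,1)$ and $s_0\in(0,\alpha]$. Let $\eta_n\in(0,1]$ satisfy $n\eta_n^2/\log n\to\infty$. The supremum of $\mathrm{FCR}_{n,m}-\alpha$, over $m$ and over problems satisfying Assumption 2.1 with $s\ge s_0$ and $\eta\le\eta_n$, is of exact order $\eta_n/\sqrt n$.

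## 5 Exact FCR control with a fixed threshold

In the two-stage example, the examples that are kept longest are the most error-prone at earlier multipliers. Some reversal of this kind is necessary for the FCR to exceed $\alpha$. The proofs for this section are in §C.

**Proposition 5.1.** Suppose that Assumption 2.1 holds and that
$$\mathbb P(\lambda>a\mid\Lambda>b)\le\mathbb P(\lambda>a\mid\Lambda>a)\quad\text{for all }0\le a<b\text{ with }r(b)>0.$$
Then $\mathrm{FCR}_{n,m}\le\alpha$ for all $n$ and $m$.

Without this condition, it is enough to compute the two counts on separate samples. Let $R'(\mu)$ be the number of selections among $n'$ further iid covariates, independent of the calibration and test samples. Their labels are not needed.

**Proposition 5.2.** Under Assumption 2.1, the threshold
$$\hat\mu'=\min\Big\{\mu\ge0:\ \frac{1+V_n(\mu)}{n+1}\le\alpha\,\frac{R'(\mu)}{n'}\Big\}$$
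has FCR at most $\alpha$ on the test sample, for all $n$, $n'$ and $m$.

This is the threshold of `OGInfoSP`, computed on the extra covariates and without its lower truncation of the selection count at one. It is fixed before any test example arrives, so it can be used online.

## 6 Discussion and future work

The finite-sample guarantee of `OGInfoSP` does not carry over to `OGInfoSP-Cal`, but at small levels the loss is modest. The worst-case relative inflation is asymptotically $0.17\sqrt\alpha$. Our examples are tuned so that the error rate approaches $\alpha$ at two separate stages. They do not conflict with the theorems or the experiments of SRRH.

Three limitations suggest further work. First, Theorem 4.2 is asymptotic in $\alpha$, and we have not found $F^*(\alpha)$ at any fixed level below $1/2$. Second, with exact class probabilities and $s>0$, Theorem 4.3 bounds the excess by $O(1/n)$. We do not know whether it can be positive in that case. Third, Theorem 3.1 rules out corrections of order $o(\sqrt{R_n})$ to the criterion (2.1). It would be useful to know whether subtracting a suitable multiple of $\sqrt{R_n}$ gives exact control without a second sample.

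## A Proofs of Section 3

### Proof of Theorem 3.1

We treat both statements together, with $h(j)=\alpha j$ for the first. Let $d_N=1+\max_{j\le N}|h(j)-\alpha j|$. In both cases $d_N=o(\epsilon\sqrt N)$.

Among the first $N$ examples, let $B$ be the number that are late, and let $V^-$ be the number with $\lambda\ge z_0$. The event $\{\lambda\ge z_0\}$ means that $Y=3$, or that $Y=2$ and the example is late. Hence $B$ and $V^-$ are both $\mathrm{Bin}(N,\alpha)$. An example is late with probability $\epsilon+(1-\epsilon)\alpha$ given $\lambda\ge z_0$, and with probability $(1-\epsilon)\alpha$ given $\lambda<z_0$. Therefore
$$\mathbb E[B-\alpha N\mid V^-]=\epsilon\,(V^--\alpha N).\tag{A.1}$$

Each of $V(0)-\alpha N$, $V(z_0)-\alpha B$ and $\alpha B-V(z_0+1)$ is a sum of $N$ bounded iid terms. The means of these terms are $\epsilon(1-\alpha)$, $\epsilon\alpha(1-\alpha)$ and $\epsilon\alpha^2$, respectively. By Hoeffding's inequality,
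$$V(0)>h(N)\qquad\text{and}\qquad V(z_0)>h(B)\ge V(z_0+1),$$
except on an event of probability at most $3e^{-cN\epsilon^2}=o(1/N)$, where $c>0$ depends only on $\alpha$.

Suppose that these inequalities hold. On $(0,z_0)$ and on $(z_0,\infty)$, the count $V$ decreases in unit steps and $R$ is constant. So
$$\frac{V(\tau)}{Nr(\tau)}=\begin{cases}\lfloor h(N)\rfloor/N,& V^-\le h(N),\\ \lfloor h(B)\rfloor/(N\alpha),& V^->h(N).\end{cases}$$
On the exceptional event this ratio is at most $1/\alpha$. From (2.2) and (A.1),
$$F_n=\alpha+\epsilon\,\mathbb E\big[(V^-/N-\alpha)\,\mathbb I\{V^->h(N)\}\big]+O(d_N/N).$$

By the central limit theorem and boundedness in $L^2$, the expectation is $(1+o(1))\sqrt{\alpha(1-\alpha)/(2\pi N)}$. The remainder is $o(\epsilon/\sqrt N)$. Finally, Lemma 2.1 gives $0\le F_n-\mathrm{FCR}_{n,m}\le(1-\alpha)^m$, which is negligible for $m\ge n$. $\square$

## B Proofs of Section 4

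By Lemma 2.1 it suffices to bound $F_n$, which depends only on $n$, $\alpha$ and the law of $(\lambda,\Lambda)$. By the randomized probability integral transform, we may assume that there are iid uniform variables $Q_1,\dots,Q_N$ such that
$$R(\mu)=\#\{i\le N:\ Q_i<r(\mu)\}\quad\text{for all }\mu.\tag{B.1}$$

We use the following maximal inequality (Dubins and Schwarz, 1988). If $M_0=1,M_1,\dots,M_d$ is a martingale and $\mathrm{Var}(M_d)=\sigma^2$, then
$$\mathbb E\big[\max_iM_i\big]\le1+\sigma,\qquad \big\|\max_iM_i-1\big\|_2\le2\sigma.\tag{B.2}$$
To see this, let $Z_i=\max_{l\le i}M_l-M_i$. Then $Z_i=(Z_{i-1}-(M_i-M_{i-1}))_+$. Squaring and taking expectations gives $\mathbb E[Z_d^2]\le\sigma^2$, and both bounds follow.

**Lemma B.1.** For an integer $j\ge3$, let $W_j=1\vee\sup\{R(\mu)/(Nr(\mu)):\ R(\mu)\ge j\}$. Then
$$\mathbb E[W_j]\le\frac j{j-1}\Big(1+\frac1{\sqrt{j-2}}\Big),\qquad \|W_j-1\|_2\le\frac7{\sqrt j}.$$

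**Proof.** We may assume that $j\le N$, since otherwise $W_j=1$. Let $Q_{(i)}$ be the order statistics, with $Q_{(N+1)}=1$, and put $M_i=(i-1)/(NQ_{(i)})$. Given the larger order statistics, $Q_{(i)}/Q_{(i+1)}$ has density $iu^{i-1}$ on $(0,1)$. Hence $M_{N+1}=1,M_N,\dots,M_j$ is a martingale, and
$$\mathbb E[M_j^2]=\frac{(j-1)(N-1)}{(j-2)N}\le1+\frac1{j-2}.$$
If $R(\mu)=i$, then $r(\mu)>Q_{(i)}$ by (B.1). So $W_j\le\frac j{j-1}\max_{i\ge j}M_i$. Now (B.2) gives the first bound, and
$$\|W_j-1\|_2\le\frac{2j}{(j-1)\sqrt{j-2}}+\frac1{j-1}\le\frac7{\sqrt j}.\qquad\square$$

### Proof of Theorem 4.1

If $V(\tau)>0$, then $1\le V(\tau)\le\alpha R(\tau)$, so $R(\tau)\ge\lceil1/\alpha\rceil$. By (2.2), $F_n\le\alpha\,\mathbb E[W_{\lceil1/\alpha\rceil}]$, and item 1 follows from Lemma B.1.

For item 2, let $M(u)=\#\{i:Q_i<u\}/(Nu)$. Since $r(\mu)\ge s$ for finite $\mu$, we have $F_n\le\alpha\,\mathbb E[\sup_{s\le u\le1}M(u)]$. As $u$ decreases from $1$, $M(u)$ is a martingale (Storey et al., 2004), and $\mathrm{Var}\,M(s)=(1-s)/(Ns)$. Apply (B.2) on finite grids and pass to the limit by monotone convergence. $\square$

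### Two reductions

For a finite grid $\Gamma\subset[0,\infty)$, let $\hat\mu_\Gamma$ be the minimum in (2.1) restricted to $\Gamma$, and let $F_n^\Gamma=\mathbb E[q(\hat\mu_\Gamma)]$.

**Lemma B.2.** $F_n\le\sup_\Gamma F_n^\Gamma$.

**Proof.** Take $\Gamma_d=\{i2^{-d}:0\le i\le4^d\}$. If $q(\hat\mu)>0$, then $\hat\mu$ is finite, the criterion holds on an interval to its right, and $q$ is right-continuous at $\hat\mu$. Thus $q(\hat\mu_{\Gamma_d})\to q(\hat\mu)$ on this event, and Fatou's lemma applies. $\square$

**Lemma B.3.** For every law of $(\lambda,\Lambda)$ and every finite grid $\Gamma$, there is a bounded pair $0<\lambda'\le\Lambda'$, with $\lambda'$ non-atomic, whose value of $F_n$ is at least $F_n^\Gamma$.

**Proof.** Write $\Gamma=\{\mu_1<\dots<\mu_d\}$ and $\mu_{d+1}=\infty$. Let $a=\min\{j:\lambda\le\mu_j\}$ and $A=\min\{j:\Lambda\le\mu_j\}$. With an independent uniform variable $\xi$, set
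$$(\lambda',\Lambda')=\begin{cases}\big(a-\tfrac\xi3,\ A-\tfrac23\big),&a<A,\\[2pt] \big(a-\tfrac{1+\xi}3,\ a-\tfrac{1+\xi}3\big),&a=A.\end{cases}$$

On $[0,1/3)$ every example is an error, so the criterion fails. For $j\in[d]$, the new status of each example on $[j,j+1/3)$ equals its original status at $\mu_j$. Within $[j-2/3,j]$, the only changes are errors that become covered or dropped. Hence the new versions of $V_n-\alpha R_n$ and of $q$ are both non-increasing on this interval.

It follows that if $\hat\mu_\Gamma=\mu_j$ with $j\le d$, then the new threshold lies in $[j-2/3,j]$, where the new $q$ is at least $q(\mu_j)$. If $\hat\mu_\Gamma=\infty$, then $q(\hat\mu_\Gamma)=0$ and there is nothing to show. $\square$

### Proof of Theorem 4.2

**Lower bound.** Fix $c>0$ and take $Ns=1/\alpha-c/\sqrt\alpha$ in Proposition 3.1. Then $(j-1)/N\ge\alpha-\alpha/N=\alpha-O(\alpha^3)$ and $1/(Ns)\ge\alpha+c\alpha^{3/2}$. Since $s\to0$ and $Ns\to\infty$, the central limit theorem gives $\mathbb P(B\ge j)\to1-\Phi(c)$. By (3.2),
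$$F_n\ge\alpha+\big(c(1-\Phi(c))+o(1)\big)\alpha^{3/2}.$$
Choose the maximizing $c$, and recall that $\mathrm{FCR}_{n,m}\to F_n$ as $m\to\infty$.

**Upper bound.** Consider any sequence of levels $\alpha\to0$, sample sizes $n$ and laws of $(\lambda,\Lambda)$. By Lemmas B.2 and B.3, we may assume that $\lambda$ is positive and non-atomic and that $\Lambda$ is bounded. We may also assume that $F_n\ge\alpha$, which forces $N\ge1/\alpha$.

Let $T_0>T_1>\dots>T_{N-1}$ be the ordered values of $\lambda_1,\dots,\lambda_N$, so that $V(T_k)=k$. The variables $U_k=v(T_k)$ are the increasing order statistics of $N$ iid uniforms. Put
$$\rho_k=\alpha N\,r(T_k),\qquad \hat k=\max\{k:\ k\le\alpha R(T_k)\},\qquad \zeta=\hat k/\rho_{\hat k}-1.$$
The function $V-\alpha R$ is positive at $0$ and can decrease only at the points $T_k$. Hence $\tau=T_{\hat k}$, and (2.2) reads
$$F_n=\alpha(1+\mathbb E[\zeta]).$$

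For an integer $J\ge1$, we have $\zeta\le W_{\lceil J/\alpha\rceil}-1$ on $\{\hat k\ge J\}$. Also $\zeta=-1$ on $\{\hat k=0\}$. Lemma B.1 and $\mathbb E[\zeta]\ge0$ therefore give
$$\|\zeta_+\mathbb I\{\hat k\ge J\}\|_2\le7\sqrt{\alpha/J},\qquad \|\zeta_+\|_2\le7\sqrt\alpha,\qquad \mathbb E[\zeta_-]\le7\sqrt\alpha.\tag{B.3}$$

Fix $J$ and define
$$k^*=\max\{k\in\{0,\dots,J\}:\ \rho_k\ge k-1/4\}.$$
This index marks the first realistic opportunity to stop with at most $J$ errors. In the steps below, $J$ is fixed and $\alpha\to0$.

*Step 1: stopping before the first opportunity is unlikely.* For $k\in[J]$, let $B_k=\#\{i:Q_i<(k-1/4)/(\alpha N)\}$. The variable $\alpha B_k$ has variance at most $\alpha k$ and mean $\min(k-1/4,\alpha N)$. By (B.1) and Chebyshev's inequality,
$$\mathbb P\big(\rho_k<k-\tfrac14,\ \alpha R(T_k)\ge k\big)\to0,\qquad \mathbb P\big(\rho_{k-1}\ge k-\tfrac14,\ \alpha R(T_{k-1})<k-1\big)\to0.\tag{B.4}$$
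The second event is empty unless $\alpha N\ge k-1/4$. The first limit shows that $\mathbb P(k^*<\hat k\le J)\to0$.

*Step 2: missing the first opportunity is unlikely.* For $k\in[J]$, define
$$A_k=\{\hat k<k,\ \rho_k\ge k-\tfrac14\},\qquad A_k'=\{\hat k<k,\ \rho_{k-1}\ge k-\tfrac14\}\subseteq A_k.$$
On $A_k'$, outside the second event in (B.4), we have $\hat k=k-1$ and hence $\zeta\le-3/(4k)$. By the last bound in (B.3), $\mathbb P(A_k')\to0$.

We now show that $\mathbb P(A_k)\to0$ as well. The set $\{\mu:\alpha Nr(\mu)\ge k-1/4\}$ is a bounded initial interval of $[0,\infty)$. If it is empty, so is $A_k$. Otherwise let $u$ be the value of $v$ at its right endpoint. Almost surely, $\rho_i\ge k-1/4$ if and only if $U_i>u$.

Condition on the $N-k$ pairs $(\lambda,\Lambda)$ with the smallest values of $\lambda$. They determine $A_k$, because the other $k$ pairs satisfy $\Lambda\ge\lambda>T_k$ and so are counted in $R(T_i)$ for every $i\ge k$. Under this conditioning, $U_{k-1}$ is the maximum of $k$ independent uniforms on $(0,U_k)$. Thus, for $\gamma\in(0,1)$,
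$$\mathbb P(A_k')=\mathbb E\big[\mathbb I_{A_k}\{1-(u/U_k)^k\}\big]\ge\gamma\,\mathbb P\big(A_k,\ U_k\ge u/(1-\gamma)\big).$$

Given $U_{k+1}$, the variable $U_k$ is the maximum of $k+1$ uniforms on $(0,U_{k+1})$. Each of them falls in $(u,u/(1-\gamma))$ with probability at most $\gamma$. Therefore
$$\mathbb P(A_k)\le(k+1)\gamma+\mathbb P(A_k')/\gamma.$$
Since $\gamma$ is arbitrary, $\mathbb P(A_k)\to0$. As $\{\hat k<k^*\}\subseteq\bigcup_{k\in[J]}A_k$, we obtain $\mathbb P(\hat k<k^*)\to0$.

*Step 3: the gain at the first opportunity.* Let $\mathcal H$ be generated by the $J+1$ pairs with the largest values of $\lambda$. It determines $k=k^*$, $\rho=\rho_k$, $T_k$ and $U_J$. By Markov's inequality, $\mathbb P(U_J>\alpha^{3/4})\le(J+1)\alpha^{1/4}\to0$. We claim that, uniformly on $\{U_J\le\alpha^{3/4}\}$,
$$\mathbb E\big[\zeta_+\mathbb I\{\hat k=k^*\}\mid\mathcal H\big]\le(\kappa+o(1))\sqrt\alpha.\tag{B.5}$$

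Only the case $k\ge1$ and $\rho<k$ matters. Write $\rho=k-c\sqrt{k\alpha}$ with $c>0$, and let $\sigma=\sqrt{k/\alpha}$. Since $\rho\ge3k/4$, on $\{\hat k=k\}$ we have
$$\zeta=c\sqrt{k\alpha}/\rho\le\tfrac43c\sqrt\alpha.$$

Given $\mathcal H$, the remaining pairs are iid from their law conditioned on $\lambda<T_J$. The number $B'$ of them with $\Lambda>T_k$ is therefore binomial, with mean at most
$$\frac{Nr(T_k)}{1-U_J}\le\frac\rho\alpha+O(\alpha^{-1/4}),$$
and with variance at most $(1+o(1))\sigma^2$. The event $\{\hat k=k\}$ requires $B'\ge k/\alpha-J-1$. So $B'$ must exceed its mean by at least $(c-o(1))\sigma$, where the $o(1)$ term does not depend on $c$. There are three cases.

- If $c\le1/10$, then $\frac43c<\kappa$, which gives (B.5).
- If $c\ge20$, Chebyshev's inequality bounds the left side of (B.5) by $(1+o(1))\frac4{3c}\sqrt\alpha$, and $\frac4{3c}<\kappa$.
- If $1/10<c<20$, then $\zeta\le(1+o(1))c\sqrt\alpha$, and the deviation of $B'$ has probability at most $1-\Phi(c)+o(1)$. This follows from the Berry–Esseen theorem when the variance of $B'$ is at least $\sigma$, and from Chebyshev's inequality when it is smaller.

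This proves (B.5).

*Step 4: conclusion.* By Steps 1–3, the event
$$\mathcal B=\{\hat k\le J,\ \hat k\ne k^*\}\cup\{U_J>\alpha^{3/4}\}$$
has probability $o(1)$. By (B.3), (B.5) and the Cauchy–Schwarz inequality,
$$\mathbb E[\zeta_+]\le7\sqrt{\alpha/J}+(\kappa+o(1))\sqrt\alpha+7\sqrt{\alpha\,\mathbb P(\mathcal B)}.$$
Hence $\limsup\,(F_n-\alpha)/\alpha^{3/2}\le\kappa+7/\sqrt J$. Letting $J\to\infty$ completes the proof. $\square$

### Proof of Theorem 4.3

By Lemma B.2 we may work on a finite grid $\Gamma$. In this subsection, $\hat\mu$ and $\tau$ denote the grid versions. Let $S=V_n-\alpha R_n$, so that $\hat\mu$ is the first grid point with $S\le\alpha-1$. For $a<b$ with $r(b)>0$, define
$$\delta(a,b)=\mathbb P(\lambda>a\mid\Lambda>b)-q(a).$$
Let $t_1<\dots<t_L$ be the grid points $\mu\le\hat\mu$ with $S(\mu)\le\alpha$ and $r(\mu)>0$. They depend only on the calibration sample.

The next lemma adapts the telescoping argument of Benjamini and Yekutieli (2001) and Blanchard and Roquain (2008). It does not require $s>0$.

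**Lemma B.4.** $F_n^\Gamma\le\alpha+\alpha\,\mathbb E\big[\sum_{l=1}^{L-1}\delta(t_l,t_{l+1})\big]$.

**Proof.** By (2.2), the definition of $\tau$ and symmetry,
$$F_n^\Gamma\le\alpha\,\mathbb E\big[\mathbb I\{\Lambda_N>\tau\}/r(\tau)\big].$$
Example $N$ adds $1-\alpha$, $-\alpha$ or $0$ to $S$, according as it is an error, covered or dropped. Hence, if the integrand is non-zero, then $\tau=t_l<\Lambda_N$ for some $l$. If $l\ge2$, we must have $\lambda_N>t_{l-1}$, since otherwise $V\le\alpha R$ would hold at $t_{l-1}$. If $l<L$, then $t_l<\hat\mu$, so $S(t_l)>\alpha-1$ and we must have $\lambda_N\le t_l$.

Set $t_0=-1$. Given the calibration sample, the expectation of the integrand is at most
$$\sum_{l=1}^L\mathbb P(\lambda>t_{l-1}\mid\Lambda>t_l)-\sum_{l=1}^{L-1}q(t_l)\le1+\sum_{l=1}^{L-1}\delta(t_l,t_{l+1}).\qquad\square$$

Below, $c$ and $C$ denote positive constants that depend only on $\alpha$ and $s_0$ and may change from line to line.

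*Step 1: dropped examples have error probability at least $\alpha-e(x)$.* If $\Lambda(x)<\infty$, every informative set has estimated coverage below $1-\alpha$. Its true non-coverage probability is then at least $\alpha-e(x)$. Consequently,
$$r(b)\,\delta(a,b)=q(a)\{r(a)-r(b)\}-\mathbb P(\lambda>a,\ \Lambda\le b)\le\mathbb E\big[\{q(a)-\alpha+e(X)\}\,\mathbb I\{a<\Lambda\le b\}\big].$$

For finite $t$ and $y\in[-1,1]$, define
$$\mathcal M_{t,y}=\{\mu\in\Gamma:\ \mu<t,\ q(\mu)>\alpha+y\},$$
$$\pi_t(y)=\mathbb P\big(\hat\mu\ge t,\ \ S(\mu)\le\alpha\text{ for some }\mu\in\mathcal M_{t,y}\big).$$
The intervals $(t_l,t_{l+1}]$ are disjoint, and $(q-\alpha)_+=\int_0^1\mathbb I\{q>\alpha+y\}\,dy$. So Lemma B.4, the bound $r\ge s_0$ and Fubini's theorem give
$$F_n^\Gamma-\alpha\le\frac\alpha{s_0}\Big(\eta\,\sup_t\pi_t(-1)+\int_0^1\sup_t\pi_t(y)\,dy\Big).$$
It therefore suffices to prove that
$$\pi_t(y)\le Cn^{-1/2}\exp(-cny_+^2).\tag{B.6}$$

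*Step 2: a deviation bound.* If $y\ge0$, $q(\mu)>\alpha+y$ and $S(\mu)\le\alpha$, then $S(\mu)/n$ lies at least $s_0y-1/n$ below its mean. Apply the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) to $V_n$ and to $R_n$. This gives, for $y\in[-1,1]$,
$$\mathbb P\big(S(\mu)\le\alpha\text{ for some }\mu\text{ with }q(\mu)>\alpha+y\big)\le C\exp(-cny_+^2).\tag{B.7}$$

*Step 3: one example is rarely decisive.* We use the covariance argument that bounds the total influence of a monotone Boolean function (see O'Donnell, 2014). Assume that $\mathcal M_{t,y}$ is non-empty. Let $t'$ be the largest grid point below $t$, and let $p=v(t')$.

If $p<\alpha s_0/2$, then $\mathbb E[S(t')]<-n\alpha s_0/2$. Hoeffding's inequality gives $\pi_t(y)\le\mathbb P(S(t')>\alpha-1)\le Ce^{-cn}$, which implies (B.6).

Suppose now that $p\ge\alpha s_0/2$. Define the events
$$\mathcal E=\{V(\mu)\le\alpha R(\mu)\text{ for some }\mu\in\mathcal M_{t,y}\},\qquad \mathcal E_0=\{S(\mu)\le\alpha-1\text{ for some }\mu\in\mathcal M_{t,y}\}.$$
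Then $\mathcal E_0\subseteq\mathcal E$ and $\mathbb P(\mathcal E_0)=\mathbb P(\mathcal E\mid\lambda_N>t')$. The event $\mathcal E$ is symmetric in the $N$ examples, and it is contained in the event in (B.7). Hence
$$\mathbb P(\mathcal E\setminus\mathcal E_0)=-\frac{\mathrm{Cov}(\mathbb I_{\mathcal E},V(t'))}{Np}\le\sqrt{\frac{\mathbb P(\mathcal E)}{Np}}\le Cn^{-1/2}\exp(-cny_+^2).$$

On the event defining $\pi_t(y)$, the event $\mathcal E_0$ fails. On that event, let $\tilde\mu$ be the first point of $\mathcal M_{t,y}$ with $S\le\alpha$. If example $N$ is covered at $\tilde\mu$, then $\mathcal E$ occurs. Given the calibration sample, this has probability $r(\tilde\mu)(1-q(\tilde\mu))$, which is at least $s_0(1-\alpha)/2$ unless $q(\tilde\mu)>(1+\alpha)/2$. By (B.7), this exception has probability at most $Ce^{-cn}$. Thus
$$\pi_t(y)\le\frac{2\,\mathbb P(\mathcal E\setminus\mathcal E_0)}{s_0(1-\alpha)}+Ce^{-cn},$$
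which proves (B.6) and the theorem. $\square$

## C Proofs of Section 5

### Proof of Proposition 5.1

The hypothesis says that $\delta(a,b)\le0$. Lemma B.4 gives $F_n^\Gamma\le\alpha$ for every finite grid. Lemmas B.2 and 2.1 then give $\mathrm{FCR}_{n,m}\le F_n\le\alpha$. $\square$

### Proof of Proposition 5.2

Let $\Lambda_1',\dots,\Lambda_{n'}'$ be the values of $\Lambda$ in the extra sample, and let
$$\tau'=\min\{\mu\ge0:\ V(\mu)/N\le\alpha R'(\mu)/n'\}.$$
Apply the proof of Lemma 2.1 conditionally on the extra sample. It bounds the FCR by
$$\mathbb E\left[\frac{V(\tau')}{Nr(\tau')}\right]\le\alpha\,\mathbb E\left[\frac{R'(\tau')}{n'r(\tau')}\right]=\alpha\,\mathbb E\left[\frac{\mathbb I\{\Lambda_1'>\tau'\}}{r(\tau')}\right].$$

Let $\tau''$ be defined like $\tau'$, but with $\Lambda_1'$ replaced by $\infty$. The two criteria agree for $\mu<\Lambda_1'$, so $\tau'=\tau''$ on $\{\Lambda_1'>\tau'\}$. Since $\tau''$ is independent of $\Lambda_1'$, the last expectation is at most $\mathbb E[\mathbb I\{\Lambda_1'>\tau''\}/r(\tau'')]\le1$. $\square$
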